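# The Price of Causal Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a causal mask, an equally weighted subset of $s$ key-value pairs approximates bounded attention with error $\tilde O(1/s)$ when the value dimension is fixed. The Express procedure of Gong, Carrell, Dwivedi, and Mackey keeps this rate under causal masking, using weights that differ by a factor of order $s$. We prove that some such resource is necessary. Among equal-weight eviction policies whose only memory is their cache, the optimal error is $\tilde\Theta(s^{-2/3})$. More generally, we determine the minimax error up to logarithmic factors as a function of the cache size, the value dimension, the range of the weights, and the number of auxiliary bits. Our matching algorithm attains the Express rate with weight range $\sqrt s$, or with equal weights and $s$ auxiliary bits, and both amounts are optimal. The lower bounds come from a square-root recency law, which Express meets at essentially every time scale.

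## 1 Introduction

Thinning replaces the key-value (KV) cache of an attention head by a small subset of its tokens. For unmasked attention with bounded inputs and $d$-dimensional values, Thinformer [3] selects $s$ equally weighted tokens with error $\tilde O(\sqrt d/s)$. Uniform sampling gives only $1/\sqrt s$. Express [6] carries the faster rate over to decoding, where tokens arrive one at a time and evictions are permanent.

The conversion changes the cache in three ways. Its weights range over a factor of order $s$. It holds far more recent tokens than a uniform sample would. It also admits about $s^2$ tokens whenever the context length doubles. Common eviction rules, by contrast, run ordinary unweighted attention on the tokens they keep [14, 22]. We ask how much of this extra structure causality requires.

**Our contributions** We study caches of size $s$ with weights in $[1,\Lambda]$ and an auxiliary register of $M$ bits. We show that their minimax error is, up to logarithmic factors,

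$$
\mathcal R\;\triangleq\;\frac{\sqrt d}{s}+\sqrt{\frac{d}{s\Lambda\,\max\{d,\;M,\;(ds\Lambda)^{1/3}\}}}. \tag{1}
$$

The lower bound places no limit on computation. The analysis has four main consequences.

1. *A polynomial price of causality.* With equal weights and no register, the optimal error is $\tilde\Theta(\min\{s^{-1/2},d^{1/3}s^{-2/3}\})$. Once $d\ge\sqrt s\log n$, where $n$ is the sequence length, reservoir sampling is optimal up to a constant.
2. *The optimal weight range.* For fixed $d$, the Express guarantee with weight range $\Lambda$ is $\tilde O((s\Lambda)^{-1/2})$. Without a register, it can be improved to $\tilde O(s^{-1}+(s\Lambda)^{-2/3})$ and no further.
3. *Bits can replace weights.* An equal-weight cache recovers the non-causal rate with $s$ auxiliary bits.
4. *A recency law.* A register-free cache with the non-causal rate must be prepared to hold $\tilde\Omega(s\sqrt\tau)$ of the latest $\tau n$ tokens, however it computes its output. Express holds $O(1+s\sqrt\tau)$.

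**Paper organization** Sec. 2 defines the problem. Sec. 3 states the lower bounds and the matching algorithm and compares them with earlier work. Sec. 4 discusses limitations. All proofs are in the appendices.

**Notation** We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Positive constants $c,C$ may change from line to line and depend only on the exponent $\gamma$ of Assum. 1.

## 2 Background on Attention and Eviction

### 2.1 Attention with causal masking

A *stream* is a sequence of tokens $x_t=(k_t,v_t)$, $t\in[n]$. Keys and queries lie in the unit ball of $\mathbb R^{d_k}$, and values lie in $[-1,1]^d$. The usual temperature is absorbed into the keys and queries. The attention output at time $t$ is

$$
o_t(q)\triangleq\frac{\sum_{i\le t}e^{\langle q,k_i\rangle}v_i}{\sum_{i\le t}e^{\langle q,k_i\rangle}}.
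$$

This is the bounded regime of [6], in which their prefactor $\rho_n$ is at most $e^2$.

### 2.2 Eviction policies

**Definition 1 (Eviction policy).** A *policy* has a read-only random seed $\omega$, independent of the stream. Its state at time $t$ is

$$\Sigma_t=\big(C_t,\;(x_i)_{i\in C_t},\;z_t\big).$$

Here $C_t\subseteq C_{t-1}\cup\{t\}$ is a set of at most $s$ positions, and $z_t\in\{0,1\}^M$ is the *register*. Initially $C_0=\emptyset$ and $z_0=0$. The pair $(C_t,z_t)$ is an arbitrary measurable function of $(\Sigma_{t-1},x_t,t,\omega)$. The output $\hat o_t(q)$ is an arbitrary measurable function of $(\Sigma_t,q,t,\omega)$.

We call the policy an *$(s,\Lambda,M)$-policy* if

$$
\hat o_t(q)=\frac{\sum_{i\in C_t}w_{t,i}\,e^{\langle q,k_i\rangle}v_i}{\sum_{i\in C_t}w_{t,i}\,e^{\langle q,k_i\rangle}}
$$

for weights $w_{t,i}\in[1,\Lambda]$ that are functions of $(\Sigma_t,t,\omega)$.

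Time, token positions, randomness, and scratch space within a step are all free. Any other data-dependent information carried between steps counts toward the register.

We measure the error of a policy by

$$
\operatorname{err}\triangleq\sup_{\text{streams}}\ \max_{t\le n}\ \sup_{\|q\|_2\le1}\ \max_{l\in[d]}\ \mathbb E\,\big|\hat o_t(q)_l-o_t(q)_l\big|.
$$

This criterion asks for accuracy at just one time, query, and coordinate, all fixed in advance. For an $(s,\Lambda,M)$-policy, an $\ell_\infty$ guarantee $\varepsilon$ with failure probability $1/n$ implies $\operatorname{err}\le\varepsilon+2/n$.

Reservoir sampling [20], StreamingLLM [22], and periodically applying Thinformer to the cache are $(s,1,0)$-policies. The cache of Thinformer Express with target size $n_{\rm out}$ and inflation factor $\bar m$ is a $(6n_{\rm out},2^{\bar m},0)$-policy, because its counters and weights are determined by the time, the positions, and the seed.

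**Assumption 1.** Fix $\gamma\in(0,1]$. The size $s$ exceeds a constant depending on $\gamma$, and

$$
d_k\ge s^\gamma,\qquad 2\le d\le s,\qquad 0\le M\le s,\qquad 1\le\Lambda\le s,\qquad s\le n\le e^{\sqrt s}.
$$

We impose Assum. 1 throughout. Only the lower bounds use the condition on $d_k$.

## 3 The Price of Causal Thinning

### 3.1 A square-root recency law

The *retention profile* of a policy records how many recent tokens it may hold:

$$
b(\tau)\triangleq\sup_{\text{streams}}\ \max_{n/2\le t\le n}\ \mathbb E\,\big|C_t\cap(t-\tau n,\,t]\big|.
$$

Our first result, proved in App. B, constrains this profile for every output rule.

**Theorem 1 (Recency law).** For every policy and every $\tau=1/m$ with $m\in[s^2]$,

$$
\max\{b(\tau),\ \tau s,\ M,\ d\}\;\ge\;\frac{c}{\log n}\,\min\Big\{\frac{\sqrt{d\tau}}{\operatorname{err}},\ \tau n\Big\}.
$$

Suppose that $M=0$, $n\ge s^2$, and $\operatorname{err}=\tilde O(\sqrt d/s)$. Then $b(\tau)=\tilde\Omega(s\sqrt\tau)$ for $(d/s)^2\ll\tau\ll1$, where $\ll$ hides logarithmic factors. A uniform sample has only $b(\tau)=O(1+s\tau)$.

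Thinformer Express meets this bound at all of these scales at once. Its halving routine keeps one token from each consecutive pair, so its cached tokens represent disjoint intervals of positions. For each $j\ge0$, it holds $O(s2^{-j})$ tokens of relative weight $2^{-j}$, and each represents $\Omega(2^{-j}t/s)$ positions. Hence

$$
b(\tau)\le2+C\sum_{j\ge0}\min\{s2^{-j},\,s\tau2^j\}=O(1+s\sqrt\tau).
$$

Express uses these geometric buffer sizes to control its runtime. Thm. 1 shows that accuracy also requires the resulting profile.

The same argument bounds the number of writes to the cache. We say that token $t$ is *admitted* if $t\in C_t$.

**Corollary 1 (Cache admissions).** Let $s\le W\le s^2$ and $n\ge CW\log n$. If a policy admits at most $W$ tokens in expectation on every stream, then

$$
\operatorname{err}\ge\frac{c}{\log n}\sqrt{\frac{d}{W\max\{d,M\}}}.
$$

On long streams, the non-causal rate therefore requires $\tilde\Omega(s^2/\max\{d,M\})$ admissions. Express makes $O(s^2\log n)$.

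### 3.2 The minimax rate

A cache with nearly equal weights cannot hold many recent tokens without giving them too much attention. Combining this constraint with the recency law gives our main theorem, proved in App. C.

**Theorem 2 (Minimax lower bound).** If $n\ge Cs\Lambda\log n$, then every $(s,\Lambda,M)$-policy has

$$\operatorname{err}\ge c\,\mathcal R/\log n.$$

To see where the exponent $2/3$ comes from, take $d=2$, $\Lambda=1$, and $M=0$, and ignore logarithms. Cut the stream into $1/\tau$ blocks, and suppose that $b$ tokens of each block are cached when that block ends. Each block then leaves a relative error of $1/b$ that later decisions cannot repair. These errors combine to $\varepsilon\gtrsim\sqrt\tau/b$. Queries can also measure the total weight of the current block, which forces $b\lesssim s(\tau+\varepsilon)$. Choosing $\tau=\varepsilon$ gives $\varepsilon^3\gtrsim s^{-2}$.

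For moderately large value dimension, the bound is sharp up to a constant.

**Corollary 2 (Optimality of reservoir sampling).** If $d\ge\sqrt s\log n+M$ and $n\ge Cs$, then every $(s,1,M)$-policy has $\operatorname{err}\ge c/\sqrt s$. Reservoir sampling has $\operatorname{err}\le2e^2/\sqrt s$.

For example, at $d=\lceil\sqrt s\log n\rceil$, non-causal equal-weight thinning has error $\tilde O(s^{-3/4})$. A causal equal-weight policy without a register retains none of this advantage over sampling.

**Remark 1 (Robustness of the lower bound).** Thm. 2 still holds if up to $M$ cached tokens may have weights in $[0,1)$, as they would in a staging buffer. Moreover, the hard streams have keys that are fixed in advance, and earlier queries can be set to zero. So the bound also covers policies with unlimited bookkeeping about keys and earlier queries, provided the cache and weights are chosen before the current query is seen.

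### 3.3 Clip

Our matching algorithm, Clip, maintains a hierarchy of halving buffers. A token at level $\ell$ represents $2^\ell$ inputs. Clip rounds all small weights up to a moving floor, and it keeps the buffers below that floor short.

> **Algorithm 1: Clip$(s,\Lambda,a)$**
>
> Set $J=\lfloor\log_2n\rfloor+1$ and $A=\lfloor s/J\rfloor$. The parameter $a$ is an integer in $[2,A]$. Start with empty levels $S_0,\dots,S_{J-1}$.
>
> **Update at time $t$:**
> 1. Let $\lambda_t$ be the least integer $\ell\ge0$ with $2^\ell\ge2t/(A\Lambda)$. Append $x_t$ to $S_0$.
> 2. For $\ell=0,\dots,J-2$, perform a *low flush* of $S_\ell$ if $\ell<\lambda_t$ and $|S_\ell|\ge a$. Perform a *high flush* if $\ell\ge\lambda_t$ and $|S_\ell|\ge A$.
>
> **Flush of $S_\ell$:** Pair consecutive tokens, oldest first, leaving at most one unpaired. Move one token of each pair to $S_{\ell+1}$ and evict the other.
>
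> **Weights:** Give each token of $S_\ell$ the weight $2^{\max\{\ell-\lambda_t,\,0\}}$.

A self-balancing walk chooses the survivor of each pair. Without a register, the walk restarts at each flush. With a register, the walk for low flushes runs on random features and continues from one flush to the next. App. D specifies both rules and proves the following guarantee.

**Theorem 3 (Quality of Clip).** Let $\delta\in(0,\frac12]$. For a suitable choice of $a$ and of the survivor rule, Clip is an $(s,\Lambda,M)$-policy with the following property. For every fixed stream and queries $q_1,\dots,q_n$, with probability at least $1-\delta$,

$$
\max_{t\le n}\|\hat o_t(q_t)-o_t(q_t)\|_\infty\le C\,\mathcal R\,\log^3(n/\delta).
$$

Taking $\delta=1/n$ shows that the minimax error is $\tilde\Theta(\mathcal R)$ whenever $n\ge Cs\Lambda\log n$. For fixed $d$, this gives the following rates.

| Setting | Error |
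|---|---|
| Non-causal, equal weights | $\tilde O(s^{-1})$ |
| Causal, equal weights, no register | $\tilde\Theta(s^{-2/3})$ |
| Causal, weight range $\Lambda\le\sqrt s$, no register | $\tilde\Theta((s\Lambda)^{-2/3})$ |
| Causal, equal weights, $s^{1/3}\le M\le s$ | $\tilde\Theta((sM)^{-1/2})$ |

In our notation, the guarantee of [6, Thm. 3] is $\tilde O(\sqrt{d/(s\Lambda)})$. It reaches the non-causal rate at $\Lambda\asymp s$. By (1), the smallest sufficient weight range is, up to logarithmic factors,

$$
\Lambda^\star=\min\Big\{\frac{\sqrt s}{d^{1/4}},\ \frac{s}{\max\{d,M\}}\Big\}.
$$

We now compare Thms. 1 and 2 with earlier lower bounds. Kochetkova et al. [13], Liberty et al. [15], and Chen et al. [4] bound the size of attention summaries by reductions from one-way indexing. Haverbeck et al. [8] give minimax rates for weighted summaries and show how to attain them under causal masking. All of these lower bounds allow the compressor to see the whole context, so they cannot separate causal from non-causal compression. The first term of (1) is a bound of that kind, and we claim no novelty for it. To our knowledge, the second term gives the first polynomial separation between causal and non-causal minimax rates for attention coresets.

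The closest relatives of Thm. 1 are the $\sqrt k/\varepsilon$ communication bounds for summarizing data held at $k$ sites [9, 10, 21]. Our blocks play the role of sites. Adding up residual uncertainty along a stream also appears in work on the coin problem [2], and write-limited streaming is studied in [11]. Our setting has two further difficulties. A policy can reread its whole cache, and it can encode information by erasing old entries, as in a write-once memory [19]. We handle both by conditioning on the retained values and charging only for which positions are cached. Lem. 2 then links retention to the weights.

Clip is assembled from known parts: merge-reduce with unequal buffers [12, 16], the self-balancing walk and kernel halving [1, 5], the key-value kernel of [3], and random Fourier features [18]. Product features like ours are used for eviction in [17]. What we add is the weight floor and the allocation of resources that attains (1).

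## 4 Reflections and Conclusions

For fixed value dimension, an eviction cache can match non-causal thinning only by using polynomially unequal weights or polynomially many auxiliary bits. Eq. (1) gives the exchange rate between the two. Without a register, Express is nearly optimal in its retention profile and its number of admissions, while its weight range can be reduced to its square root.

These results concern how a cache is organized. They do not give a gap in total memory, since $s$ bits are cheap compared with $s$ tokens. They also do not cover methods that modify the stored keys or values. The lower bounds are worst-case, and their constants deteriorate as $\gamma\to0$. Some dimension condition is to be expected, since smaller summaries exist in polylogarithmic dimension [4]. Clip uses an upper bound on $n$, and we have neither optimized its runtime nor tested it on language models. The exact logarithmic factors remain open.

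## References

1. R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
2. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
3. A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML, 2025.
4. J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
5. R. Dwivedi, L. Mackey. Kernel thinning. JMLR, 2024.
6. A. Gong, A. M. Carrell, R. Dwivedi, L. Mackey. Express language modeling. arXiv:2606.10944, 2026.
7. C. Harshaw, F. Sävje, D. A. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.
8. L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.
9. Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. FOCS, 2014.
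10. Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.
11. R. Jayaram, D. P. Woodruff, S. Zhou. Streaming algorithms with few state changes. PODS, 2024.
12. Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. FOCS, 2016.
13. E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS, 2025.
14. Y. Li et al. SnapKV: LLM knows what you are looking for before generation. NeurIPS, 2024.
15. E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
16. J. Matoušek. Approximations and optimal geometric divide-and-conquer. JCSS, 1995.
17. QUILL: Query-induced readout leverage for long-context cache eviction. arXiv:2612.08713, 2026.
18. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
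19. R. L. Rivest, A. Shamir. How to reuse a "write-once" memory. Information and Control, 1982.
20. J. S. Vitter. Random sampling with a reservoir. ACM TOMS, 1985.
21. D. P. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.
22. G. Xiao, Y. Tian, B. Chen, S. Han, M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.

## A Hard Streams

### A.1 Construction

Fix an integer $m\in[s^2]$ and a real number $b\in[1,3s]$. Set

$$
K=\Big\lceil\frac{2^{11}(8b\log n+M)}{d}\Big\rceil,\qquad r=\Big\lceil\frac{16b}{K}\Big\rceil,\qquad N=Kr,\qquad u=\Big\lfloor\frac{n}{2mN}\Big\rfloor. \tag{2}
$$

Then $16b\le N\le16b+K$. Call $(m,b)$ *admissible* if $2mN\le n$. In that case $u\ge1$ and $u\ge n/(4mN)$.

Let $p=\lceil4/\gamma\rceil$, $B=\lfloor d_k/(2p)\rfloor$, and $\Gamma=(4p)^p$. Assum. 1 gives $K=O(s^{3/2})$ and

$$B^p\ge s^4/\Gamma\ge s^3\ge\max\{m,K\}.$$

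We can therefore label the *blocks* $i\in[m]$ by distinct strings in $[B]^p$, and likewise the *colors* $h\in[K]$. To form the key $k_{i,h}$, concatenate the one-hot encodings of the $2p$ symbols in the two labels, multiply by $(2p)^{-1/2}$, and pad with zeros. This is a unit vector.

For admissible $(m,b)$, define a random stream as follows.

- The first $t_0=n-mNu\ge n/2$ tokens form the *preamble*. Each has key $0$ and value $(0,\dots,0,1)$.
- Blocks $1,\dots,m$ follow. Block $i$ consists of $N$ *runs*, indexed by $(i,h,j)$ with $h\in[K]$ and $j\in[r]$.
- Run $(i,h,j)$ consists of $u$ copies of the token with key $k_{i,h}$ and value $(\xi_{i,h,j},0)$. The vectors $\xi_{i,h,j}\in\{\pm1\}^{d-1}$ are independent and uniform.

Block $i$ ends at the *checkpoint* $t_i=t_0+iNu$, and $t_m=n$. Let

$$U=\bigcup_{i=0}^mC_{t_i}$$

be the set of positions cached at some checkpoint. In Apps. A–C, expectations are over both $\xi$ and $\omega$.

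**Lemma 1 (Isolating a block or color).** Let $I$ be the set of positions in one block, or the set of positions of one color. There are queries $q_S$ in the unit ball and coefficients $\alpha_S$, indexed by $S\subseteq[p]$, such that $\sum_S|\alpha_S|\le\Gamma$ and, for all $t\in[n]$,

$$
e^{\langle q_S,k_t\rangle}\in[1,2],\qquad\sum_S\alpha_S\,e^{\langle q_S,k_t\rangle}=\mathbb 1[t\in I].
$$

*Proof.* The label of $I$ selects $p$ key coordinates. Let $q_S$ equal $(2p)^{-1/2}$ on the selected coordinates indexed by $S$, and zero elsewhere. Let $\chi_j(t)\in\{0,1\}$ indicate that $k_t$ is nonzero in the $j$-th selected coordinate. Then $\langle q_S,k_t\rangle=\frac1{2p}\sum_{j\in S}\chi_j(t)\in[0,\frac12]$, and

$$
\sum_S(-1)^{p-|S|}e^{\langle q_S,k_t\rangle}=\prod_{j=1}^p\big(e^{\chi_j(t)/(2p)}-1\big)=\big(e^{1/(2p)}-1\big)^p\,\mathbb 1[t\in I].
$$

Divide by $(e^{1/(2p)}-1)^p\ge(2p)^{-p}$. ∎

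### A.2 The cost of forgetting

**Proposition 1 (Cost of forgetting).** If $(m,b)$ is admissible and a policy has $\mathbb E|U|\le2mb$, then

$$
\operatorname{err}\ge\frac{1}{2^{10}\,\Gamma\sqrt{mKN}}. \tag{3}
$$

*Proof.* We show that the final state cannot accurately estimate the color sums

$$T_{h,l}=\sum_{i,j}\xi_{i,h,j,l},\qquad h\in[K],\ l\in[d-1].$$

Write $\operatorname{Ent}$ for Shannon entropy in nats.

**Step 1: The positions and registers carry little information.** Let $\Pi=(C_{t_i},z_{t_i})_{i=0}^m$. The state at $t_0$ is determined by $\omega$. Since evictions are permanent, all the sets $C_{t_i}$ are determined by listing each position of $U$ together with the last checkpoint at which it is cached. The list has one of $n+1$ possible lengths, and each entry has at most $n(m+1)\le n^2$ possible values. Using (2) and $d-1\ge d/2$, we get

$$
\operatorname{Ent}(\Pi\mid\omega)\le\log(n+1)+2\,\mathbb E|U|\log n+mM\le m(8b\log n+M)\le2^{-10}mK(d-1). \tag{4}
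$$

**Step 2: The blocks remain independent given the checkpoint states.** Let $Y=(\Sigma_{t_0},\dots,\Sigma_{t_m})$. Fix $\omega$ and a possible value $(y_0,\dots,y_m)$ of $Y$. This value occurs exactly when, for every $i$, block $i$ drives the policy from state $y_{i-1}$ to state $y_i$. The $i$-th condition involves only the signs of block $i$. Hence the blocks are independent given $(Y,\omega)$.

**Step 3: Most discarded signs remain nearly uniform.** Call a run *retained* if it meets $U$, and let $\mathcal A$ be the set of retained runs. Then $|\mathcal A|\le|U|$, and $\Pi$ determines $\mathcal A$. Knowing $Y$ is equivalent to knowing $\Pi$ and the signs of the retained runs. Therefore

$$
\operatorname{Ent}(Y\mid\omega)\le\operatorname{Ent}(\Pi\mid\omega)+(d-1)\,\mathbb E|\mathcal A|\log2.
$$

Call the remaining $(d-1)(mN-|\mathcal A|)$ signs *free*. Let $\mathcal D$ be the relative entropy of their conditional law given $(Y,\omega)$ with respect to the uniform law. Since $Y$ is a function of $(\xi,\omega)$, we have $\operatorname{Ent}(\xi\mid Y,\omega)=(d-1)mN\log2-\operatorname{Ent}(Y\mid\omega)$. It follows that

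$$
\mathbb E\,\mathcal D=(d-1)(mN-\mathbb E|\mathcal A|)\log2-\operatorname{Ent}(\xi\mid Y,\omega)\le\operatorname{Ent}(\Pi\mid\omega). \tag{5}
$$

The *cell* $(i,h,l)$ consists of the free signs among $(\xi_{i,h,j,l})_{j\in[r]}$. There are $mK(d-1)$ cells. By subadditivity of entropy, their relative entropies sum to at most $\mathcal D$. Call a cell *good* if it contains at least $r/2$ signs and has relative entropy at most $2^{-8}$.

By (4) and (5), the expected fraction of cells that fail the entropy condition is at most $\frac14$. At most $2|\mathcal A|/r$ pairs $(i,h)$ fail the size condition, and

$$\mathbb E[2|\mathcal A|/r]\le4mb/r\le mK/4.$$

So the expected fraction of good cells is at least $\frac12$.

**Step 4: The color sums remain uncertain.** Condition on $(Y,\omega)$. Let $X_{i,h,l}$ be the sum of the signs in a cell, and let primes denote a conditionally independent copy of all the signs.

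Consider a good cell. Under the uniform law, $X-X'$ is a sum of at least $r$ independent signs. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality then gives $|X-X'|\ge\sqrt r/2$ with probability at least $3/16$. The two copies of the cell have joint relative entropy at most $2^{-7}$. By Pinsker's inequality, their joint law is within $1/16$ of uniform in total variation. Thus every good cell satisfies

$$
\mathbb E\big[\,|X-X'|\;\big|\;Y,\omega\big]\ge\sqrt r/16. \tag{6}
$$

Let $\hat T_{h,l}$ be any function of $(Y,\omega)$. By Step 2, the variables $V_i=X_{i,h,l}-X'_{i,h,l}$ are conditionally independent and symmetric, and they sum to $T_{h,l}-T'_{h,l}$. The triangle, Khintchine, and Cauchy–Schwarz inequalities give, conditionally on $(Y,\omega)$,

$$
2\,\mathbb E|T_{h,l}-\hat T_{h,l}|\ge\mathbb E\Big|\sum_iV_i\Big|\ge\frac12\,\mathbb E\Big(\sum_iV_i^2\Big)^{1/2}\ge\frac1{2\sqrt m}\sum_i\mathbb E|V_i|.
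$$

Average over $(Y,\omega)$ and over $(h,l)$. Step 3 and (6) yield

$$
\max_{h,l}\ \mathbb E|T_{h,l}-\hat T_{h,l}|\ge\sqrt{mr}/128. \tag{7}
$$

**Step 5: Attention outputs estimate the color sums.** Apply Lem. 1 to color $h$. The numbers $Z_S=\sum_{t\le n}e^{\langle q_S,k_t\rangle}\le2n$ are nonrandom, and

$$uT_{h,l}=\sum_S\alpha_SZ_S\,o_n(q_S)_l.$$

Replacing $o_n$ by $\hat o_n$ defines an estimate $\hat T_{h,l}$ that is a function of $(Y,\omega)$. It satisfies

$$
\mathbb E|T_{h,l}-\hat T_{h,l}|\le\frac{2n\Gamma}{u}\operatorname{err}\le8\Gamma mN\operatorname{err}.
$$

Comparing with (7) and using $N=Kr$ proves (3). ∎

We will mostly use the following form of Prop. 1. If $\beta\ge\max\{b/3,M,d\}$, then (2) gives $K\le C\beta\log(n)/d$ and $N\le C\beta\log n$. Hence $(m,b)$ is admissible whenever $n\ge Cm\beta\log n$, and in that case

$$
\mathbb E|U|\le2mb\quad\Longrightarrow\quad\operatorname{err}\ge\frac{c\sqrt{d/m}}{\beta\log n}. \tag{8}
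$$

Because evictions are permanent, we also have

$$
|U|\le s+\sum_{i=1}^m\big|C_{t_i}\cap(t_{i-1},t_i]\big|. \tag{9}
$$

## B Proof of Thm. 1: Recency law

Let $\beta=\max\{b(\tau),\tau s,M,d\}\in[2,s]$, and use the parameters $m=1/\tau$ and $b=\beta$.

If $n<Cm\beta\log n$, then $\beta>\tau n/(C\log n)$, as required.

Otherwise $(m,b)$ is admissible. Each block has length at most $\tau n$, and each checkpoint is at least $n/2$. So (9) gives $\mathbb E|U|\le s+m\,b(\tau)\le2m\beta$. Now (8) yields $\beta\ge c\sqrt{d\tau}/(\operatorname{err}\cdot\log n)$. ∎

**Proof of Cor. 1.** Take $b=\beta=\max\{d,M\}$ and $m=\lceil W/\beta\rceil\le2W/\beta\le s^2$. Every position in $U$ was admitted, so $\mathbb E|U|\le W\le mb$. Apply (8). ∎

## C Proof of Thm. 2: Minimax lower bound

We first show that an accurate weighted cache cannot give much weight to the current block. The preamble lets us recover the cache's softmax denominator from its outputs.

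**Lemma 2 (Weight of the current block).** Run an $(s,\Lambda,M)$-policy on the hard stream with admissible parameters $(m,b)$. Then, for every $i\in[m]$,

$$
\mathbb E\big|C_{t_i}\cap(t_{i-1},t_i]\big|\le s\Lambda\Big(\frac1m+16\,\Gamma\operatorname{err}\Big).
$$

*Proof.* Let $P$ be the uniform distribution on $[t_i]$, and let $\hat P$ be the normalized weights on $C_{t_i}$. Let $\pi\ge\frac12$ and $\hat\pi$ be their masses on the preamble. Let $Z(q)$ and $\hat Z(q)$ be their averages of $e^{\langle q,k\rangle}$.

The last value coordinate is the indicator of the preamble. The error in that output coordinate is therefore

$$
\Delta(q)=\Big|\frac{\hat\pi}{\hat Z(q)}-\frac{\pi}{Z(q)}\Big|,\qquad\text{and in particular}\qquad\Delta(0)=|\hat\pi-\pi|.
$$

Apply Lem. 1 to the block $I=(t_{i-1},t_i]$. For $q=q_S$, both $Z(q)$ and $\hat Z(q)$ lie in $[1,2]$. The triangle inequality gives $\pi\,|1/\hat Z(q)-1/Z(q)|\le\Delta(q)+\Delta(0)$, and so

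$$|\hat Z(q)-Z(q)|\le8\big(\Delta(q)+\Delta(0)\big).$$

Since $\hat P(I)-P(I)=\sum_S\alpha_S(\hat Z(q_S)-Z(q_S))$, we obtain

$$
\mathbb E\,\hat P(I)\le P(I)+16\Gamma\operatorname{err}\le\frac1m+16\Gamma\operatorname{err}.
$$

Every cached position has $\hat P$-mass at least $1/(s\Lambda)$, which proves the claim. ∎

**The first term of (1).** Take $m=1$ and $b=\beta=s$. Then $|U|\le2s$, and (8) gives $\operatorname{err}\ge c\sqrt d/(s\log n)$.

**The second term of (1).** Set

$$
Q=s\Lambda,\qquad\beta=\max\{d,M,(dQ)^{1/3}\},\qquad m=\lceil Q/\beta\rceil,\qquad b=3\beta.
$$

Assum. 1 gives $2\le\beta\le s\le Q$, so $m\le2Q/\beta\le s^2$. The hypothesis $n\ge CQ\log n$ makes $(m,b)$ admissible. There are two cases.

If $16\Gamma\operatorname{err}\ge1/m$, then $\beta^3\ge dQ$ implies

$$
\operatorname{err}\ge\frac{\beta}{32\Gamma Q}\ge\frac1{32\Gamma}\sqrt{\frac d{Q\beta}}.
$$

Otherwise, Lem. 2 bounds the expectation of each summand in (9) by $2Q/m\le2\beta\le b$. Since $s\le mb$, we get $\mathbb E|U|\le2mb$. Then (8) gives

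$$
\operatorname{err}\ge\frac{c\sqrt{d/m}}{\beta\log n}\ge\frac c{\log n}\sqrt{\frac d{Q\beta}}.
$$

Combining the bounds for the two terms proves Thm. 2. ∎

If up to $M$ cached tokens have weights below $1$, the bound of Lem. 2 increases by $M\le\beta$. Each summand in (9) still has expectation at most $3\beta=b$. This proves the first claim of Rem. 1.

**Proof of Cor. 2.** Take $m=\lceil\sqrt s\rceil$ and $b=2\sqrt s$. Then $K\le2^{15}$ and $N\le C\sqrt s$, so $(m,b)$ is admissible for $n\ge Cs$.

If $16\Gamma\operatorname{err}\ge1/m$, the lower bound holds. Otherwise Lem. 2 and (9) give $\mathbb E|U|\le3s\le2mb$, and (3) gives $\operatorname{err}\ge c/\sqrt s$.

Reservoir sampling is exact for $t\le s$. For $t>s$, it estimates the average of any function bounded by $e$ with mean absolute error at most $e/\sqrt s$. The upper bound follows from (10) below. ∎

## D Proof of Thm. 3: Quality of Clip

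Put $L=\log(n/\delta)$, $Q=s\Lambda$, and $G=A\Lambda$. Assum. 1 gives

$$J\le2L,\qquad A\ge\max\{2,\ s/(2J)\},\qquad G\ge Q/(2J).$$

For a token $x=(k,v)$, write $\bar v=(1,v)$, with coordinates indexed by $0,\dots,d$. Define $f_{q,l}(x)=e^{\langle q,k\rangle}\bar v_l$, so that $|f_{q,l}|\le e$.

Fix $t$ and $q$. Let $F_l=\sum_{i\le t}f_{q,l}(x_i)$, and let $\hat F_l$ be the corresponding weighted sum over the cache, with any common positive scaling of the weights. Since $|\hat F_l|\le\hat F_0$ and $F_0\ge t/e$,

$$
|\hat o_t(q)_l-o_t(q)_l|=\Big|\frac{\hat F_l}{\hat F_0}-\frac{F_l}{F_0}\Big|\le\frac et\big(|\hat F_l-F_l|+|\hat F_0-F_0|\big). \tag{10}
$$

### D.1 The balancing walk

The next lemma analyzes the walk of [1]. We append a private coordinate to each vector, as in [7].

**Lemma 3 (Balancing with residuals).** Fix $\zeta\ge2$ and vectors $u_1,\dots,u_P$ of norm at most $1$ in a Hilbert space, where $P\le n$. Set $y_0=0$ and $y_i=y_{i-1}+\sigma_iu_i$. Here $\sigma_i\in\{\pm1\}$ has conditional mean $-\langle y_{i-1},u_i\rangle/\zeta$, truncated to $[-1,1]$. Then, for every fixed vector $\theta$ and every fixed $\rho\in\mathbb R^P$, with probability at least $1-4ne^{-\zeta/2}$,

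$$
\Big|\sum_i\sigma_i\big(\langle\theta,u_i\rangle+\rho_i\big)\Big|\le\zeta\sqrt{\|\theta\|^2+\|\rho\|_2^2}.
$$

*Proof.* Let $\bar u_i=(u_i,e_i)$, where $e_i$ is the $i$-th standard basis vector of $\mathbb R^P$, and let $\bar y_i=\sum_{j\le i}\sigma_j\bar u_j$. Then $\|\bar u_i\|^2\le2\le\zeta$ and $\langle\bar y_{i-1},\bar u_i\rangle=\langle y_{i-1},u_i\rangle$.

Let $E_i$ be the event that no truncation occurs in the first $i$ steps. It is determined before $\sigma_i$ is drawn. We claim that, for all $\bar\theta$,

$$\mathbb E\big[\mathbb 1_{E_i}e^{\langle\bar\theta,\bar y_i\rangle}\big]\le e^{\zeta\|\bar\theta\|^2/2}.$$

This is clear for $i=0$. For the inductive step, set $\alpha=\langle\bar\theta,\bar u_i\rangle$. Hoeffding's lemma bounds the left side by

$$
e^{\alpha^2/2}\,\mathbb E\big[\mathbb 1_{E_{i-1}}e^{\langle\bar\theta-\alpha\bar u_i/\zeta,\ \bar y_{i-1}\rangle}\big]\le\exp\Big(\frac{\alpha^2}2+\frac\zeta2\|\bar\theta\|^2-\alpha^2+\frac{\alpha^2\|\bar u_i\|^2}{2\zeta}\Big)\le e^{\zeta\|\bar\theta\|^2/2}.
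$$

A Chernoff bound now gives $\mathbb P(E_i,\ |\langle\bar\theta,\bar y_i\rangle|>\zeta\|\bar\theta\|)\le2e^{-\zeta/2}$. Taking $\bar\theta=(u_{i+1},0)$ shows that the first truncation occurs at step $i+1$ with probability at most $2e^{-\zeta/2}$. Finally, take $i=P$ and $\bar\theta=(\theta,\rho)$, and apply a union bound. ∎

We use $\zeta=CL$ for a sufficiently large $C$. Each pair $(x,x')$ in a flush supplies one vector to a walk. The token $x$ survives if the sign is $+1$, and $x'$ survives otherwise. Different levels use independent coins.

**Kernel rule.** Let $\phi$ be the canonical feature map of the kernel $e^{\langle k,k'\rangle}\langle\bar v,\bar v'\rangle$. Then $\|\phi(x)\|^2\le e(d+1)$, and $f_{q,l}$ has RKHS norm at most $\sqrt e$. The pair supplies the vector

$$\frac{\phi(x)-\phi(x')}{2\sqrt{e(d+1)}},$$

and the walk restarts at each flush. This rule needs only kernel values among the tokens being flushed, so it uses no register.

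**Sketch rule.** Fix an integer $D\in[n]$. For each $j\in[D]$, the seed supplies independent draws $g_j\sim\mathcal N(0,I_{d_k})$, $\vartheta_j\sim\operatorname{Unif}[0,2\pi]$, and $\eta_j\sim\operatorname{Unif}\{\pm1\}^{d+1}$. Define

$$
\varphi_j(k)=\sqrt2\,e^{\|k\|^2/2}\cos(\langle g_j,k\rangle+\vartheta_j),\qquad\psi(x)_j=\frac{\varphi_j(k)\langle\eta_j,\bar v\rangle}{\sqrt D},\qquad(\theta_{q,l})_j=\frac{\varphi_j(q)\,\eta_{j,l}}{\sqrt D}.
$$

On the unit ball, $|\varphi_j|\le3$ and $\mathbb E\,\varphi_j(q)\varphi_j(k)=e^{\langle q,k\rangle}$. Hence $\|\theta_{q,l}\|_2\le3$. Moreover, $\langle\theta_{q,l},\psi(x)\rangle$ is an average of $D$ independent variables with mean $f_{q,l}(x)$. Each is bounded in magnitude by $9|\langle\eta_j,\bar v\rangle|$, which has sub-Gaussian norm $O(\sqrt d)$.

By a union bound, there is an absolute constant $C_1$ such that, with $R=C_1\sqrt{dL}$ and with probability at least $1-\delta/2$,

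$$
\|\psi(x_i)\|_2\le R\quad\text{and}\quad|\langle\theta_{q_t,l},\psi(x_i)\rangle-f_{q_t,l}(x_i)|\le R/\sqrt D\qquad\text{for all }i,t,l. \tag{11}
$$

The pair supplies $(\psi(x)-\psi(x'))/(2R)$, with each coordinate rounded toward zero to a multiple of $1/D$. If the result has norm above $1$, the pair supplies $0$ instead. Rounding moves the vector by at most $1/\sqrt D$. So, on the event (11), the supplied vector $u$ satisfies

$$
f_{q_t,l}(x)-f_{q_t,l}(x')=\langle2R\,\theta_{q_t,l},u\rangle+\rho\qquad\text{with}\qquad|\rho|\le8R/\sqrt D. \tag{12}
$$

Each level runs a single walk across all of its low flushes. The walk's position lies in $(D^{-1}\mathbb Z\cap[-n,n])^D$. Storing these positions takes at most $JD\lceil\log_2(2nD+1)\rceil\le C_0DL^2$ bits, for an absolute constant $C_0$.

High flushes always use the kernel rule. Low flushes use the rule selected in App. D.4.

### D.2 Proof of resource claims

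After each update, every level below the top holds fewer than $A$ tokens. The top level holds at most one, since $2^J>n$. Hence $|C_t|\le JA\le s$.

The level sizes are deterministic functions of $t$, and higher levels hold older tokens. A token's level is therefore determined by $t$ and its rank in $C_t$, and it need not be stored.

Suppose a level $\ell>\lambda_t$ is nonempty. Since $\lambda_t$ is nondecreasing in $t$, level $\ell-1$ has undergone a high flush, and so $2^{\ell-1}A\le t$. Therefore

$$2^{\ell-\lambda_t}\le\frac{2t}A\cdot\frac{A\Lambda}{2t}=\Lambda.$$

Thus all weights lie in $[1,\Lambda]$.

### D.3 Proof of quality claim

Fix $t$ and $f=f_{q_t,l}$. Let $\ell(i)$ be the level of the cached token $i$. Resolving a pair $(x,x')$ at level $\ell$ with sign $\sigma$ changes $\sum_i2^{\ell(i)}f(x_i)$ by $2^\ell\sigma(f(x)-f(x'))$. Hence

$$
\sum_{i\in C_t}2^{\ell(i)}f(x_i)-\sum_{i\le t}f(x_i)=\sum_\ell2^\ell\big(e_\ell^{\rm high}+e_\ell^{\rm low}\big).
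$$

Here $e_\ell^{\rm high}$ and $e_\ell^{\rm low}$ are the sums of $\sigma(f(x)-f(x'))$ over the high and low flushes of level $\ell$ up to time $t$.

Condition on the features and on the coins below level $\ell$. The flush schedule is deterministic, so this fixes all pairs at level $\ell$, and Lem. 3 applies. Under the kernel rule, we regard $\nu$ restarted walks as one walk in the direct sum of $\nu$ copies of the RKHS. The function $f$ then corresponds to $\rho=0$ and $\|\theta\|\le C\sqrt{d\nu}$.

We invoke Lem. 3 at most $3n(d+1)J$ times in total. With $\zeta=CL$, all the bounds below and (11) therefore hold simultaneously with probability at least $1-\delta$.

At most $t/2^\ell$ tokens enter level $\ell$ by time $t$, and each flush removes at least half of the tokens in its level.

**High flushes.** These occur only at levels with $2^\ell\le t/A$, and there are at most $2t/(2^\ell A)$ of them at level $\ell$. Summing a geometric series gives

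$$
\sum_\ell2^\ell|e_\ell^{\rm high}|\le CL\sum_{2^\ell\le t/A}\sqrt{\frac{dt\,2^\ell}A}\le CL\,t\,\frac{\sqrt d}A.
$$

**Low flushes.** These occur only at levels $\ell<\lambda_t$, which satisfy $2^\ell<2t/G$. We have three bounds.

- Under the kernel rule there are at most $2t/(2^\ell a)$ flushes, so $|e_\ell^{\rm low}|\le CL\sqrt{dt/(2^\ell a)}$.
- Taking instead $\theta=0$ and $\rho_i=f(x_i)-f(x_i')$ for the $i$-th pair gives $|e_\ell^{\rm low}|\le CL\sqrt{t/2^\ell}$.
- Under the sketch rule, (12) gives $|e_\ell^{\rm low}|\le CLR\big(1+\sqrt{t/(2^\ell D)}\big)$.

Summing over levels yields $\sum_\ell2^\ell|e_\ell^{\rm low}|\le Ct\,\mathcal E$, where

$$
\mathcal E=\begin{cases}L\min\big\{\sqrt{d/(Ga)},\ 1/\sqrt G\big\}&\text{for the kernel rule,}\\[2pt]L^{3/2}\sqrt d\,\big(1/G+1/\sqrt{GD}\big)&\text{for the sketch rule.}\end{cases}
$$

**Clipping.** After scaling by $2^{\lambda_t}$, the weights of Clip are $2^{\max\{\ell(i),\lambda_t\}}$. They differ from $2^{\ell(i)}$ only on the at most $aJ$ tokens below level $\lambda_t$. Such tokens exist only if $\lambda_t\ge1$, and then $2^{\lambda_t}<4t/G$. So clipping changes the weighted sum by at most $4e\,aJt/G$.

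Combining the three contributions with (10) gives

$$
\max_{t\le n}\|\hat o_t(q_t)-o_t(q_t)\|_\infty\le C\Big(L^2\frac{\sqrt d}s+\frac{aJ^2}Q+\mathcal E\Big). \tag{13}
$$

### D.4 Choice of parameters

Let $\beta=\max\{d,M,(dQ)^{1/3}\}\le s$ and $\varepsilon=\sqrt{d/(Q\beta)}$, so that $\mathcal R=\sqrt d/s+\varepsilon$.

1. **If $\beta=(dQ)^{1/3}$,** use the kernel rule with $a=\max\{2,\lfloor\beta/J\rfloor\}\le A$. Then $a\ge\beta/(2J)$, so $\mathcal E\le CL^2\varepsilon$. Also $aJ^2/Q\le CL^2\beta/Q=CL^2\varepsilon$.
2. **If $\beta=d$, or if $\beta=M<C_0L^2$,** use the kernel rule with $a=2$. Then $\mathcal E\le CL^{3/2}/\sqrt Q\le CL^{5/2}\varepsilon$.
3. **If $\beta=M\ge C_0L^2$,** use the sketch rule with $a=2$ and $D=\lfloor M/(C_0L^2)\rfloor$. The register fits in $M$ bits, and $\mathcal E\le CL^{5/2}\sqrt d/Q+CL^3\varepsilon$.

In cases 2 and 3, $aJ^2/Q\le CL^2/s$. In every case, the right side of (13) is at most $CL^3\mathcal R$. ∎
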